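# Optimal Generalization Bounds for Wasserstein Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated model may be deployed at 2-Wasserstein distance $\rho$ from its training distribution. For $L$-Lipschitz losses, Nguyen et al. (2022) bounded the resulting excess risk of their method WAFL by a shift term of at least $2L\rho$ plus a sampling term. We find the optimal form of both terms. For convex losses that are $\beta$-smooth in the data, the shift term of WAFL is exactly $L\rho+\beta\rho^2/2$ when $\beta\rho\le L$, while that of empirical risk minimization is $2L\rho$. We then compute the exact minimax shift term for all $L,\beta,\rho$. It increases from $L\rho$ to $\sqrt2L\rho$ as smoothness is lost, and an ensemble variant of WAFL attains it in the limit without convexity. Finally, we determine the minimax sampling term, up to absolute constants, for every parameter space and all client weights and sample sizes.

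## 1 Introduction

Federated learning (FL) [2] fits one model to data held by many clients. The clients' distributions differ from one another, and the model is often used on a distribution that none of them holds.

Nguyen et al. [1] address this with WAFL, which minimizes a surrogate of the worst risk over a Wasserstein ball. Let client $i\in[m]$ have weight $\lambda_i$ and $n_i$ samples. Their main result [1, Theorem 4.4] concerns smooth Lipschitz losses bounded by $M$. With probability $1-\delta$, on every distribution within distance $\rho$ of the clients' mixture, an $\varepsilon$-minimizer of the surrogate has excess risk at most

$$
\underbrace{2L\rho+|\gamma-\gamma^*|\rho^2}_{\text{shift}}+\varepsilon+\underbrace{\sum_{i}\lambda_i\frac{48\,\mathscr C(\Theta)+2M\sqrt{2\log(2m/\delta)}}{\sqrt{n_i}}}_{\text{sampling}}. \tag{1}
$$

Here $\gamma\ge\max\{\beta,L/\rho\}$ is the transport penalty, $\gamma^*$ is the optimal dual variable, and $\mathscr C(\Theta)=L_\theta\int_0^\infty\sqrt{\log\mathcal N(\Theta,\|\cdot\|,r)}\,dr$ is Dudley's entropy integral.

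Empirical risk minimization (ERM) already achieves the shift term $2L\rho$, because a shift changes every risk by at most $L\rho$. So (1) leaves two questions open. Does robust training reduce the worst-case excess risk? What is the best that any method can do? We answer both.

- **WAFL beats ERM.** We remove the term $|\gamma-\gamma^*|\rho^2$. For smooth convex losses we find the exact shift term of WAFL, which is about half that of ERM at small radii.
- **The exact minimax shift term.** We give a formula $G(\rho)$ for it, a federated algorithm that attains it, and a matching lower bound. Under the hypotheses of (1) alone, a randomized predictor lowers the constant $2$ to $\sqrt2$.
- **The minimax sampling term.** We replace the sum in (1) by a functional that no learner can improve beyond an absolute constant, on any parameter space.

The shift terms are summarized below. Each entry has a matching lower bound.

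| Predictor | Smooth, $\beta\rho\le L$ | No smoothness |
|---|---|---|
| ERM, convex loss | $2L\rho$ | $2L\rho$ |
| Best single model, general loss | $2L\rho$ | $2L\rho$ |
| WAFL, convex loss | $L\rho+\beta\rho^2/2$ | $2L\rho$ |
| Best randomized model, or best single model for convex loss | $L\rho+\beta\rho^2/2-O(\beta^2\rho^3/L)$ | $\sqrt2L\rho$ |

## 2 Related Work

**Federated learning.** Mohri et al. [3] analyze mixtures of clients through a weighted Rademacher complexity. Their method already gives the scale $(\sum_i\lambda_i^2/n_i)^{1/2}$ in place of $\sum_i\lambda_i/\sqrt{n_i}$, and we do not claim that step. This scale can itself be far from optimal (Section 5). Liu et al. [4] bound the out-of-sample risk for mixtures of local Wasserstein balls, using concentration in Wasserstein distance.

**Wasserstein distributionally robust optimization (WDRO).** The surrogate behind WAFL is due to Sinha et al. [5], and the term $2L\rho$ appears in Lee and Raginsky [6]. Later guarantees [7, 8, 9] mainly compare the empirical robust risk with the true risk or the true robust risk. Li et al. [10] compare upper bounds for robust methods and ERM under shift.

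**Regret under distribution shift.** Worst-case excess risk is also called regret [11]. Besbes et al. [12] find its order in the radius for several decision problems, allowing randomized decisions. Fiechtner and Blanchet [13] expand the optimal regret of a fixed problem as $\rho\to0$. Their first-order coefficient is a Chebyshev radius of loss gradients, which suggests the factor of two that we prove uniformly over problems.

The closest work is that of Nietert and Kuhn [14], who compare ERM, WDRO and minimax regret for least squares, up to absolute constants. As they do, we use the optimality of the robust solution at a least favorable distribution. To our knowledge, the exact values for WAFL and for the best predictor over Lipschitz losses are new.

**Techniques.** Our algorithm combines the double envelope of Lasry and Lions [15] with greedy approximation in the style of Jones [16]. Its hard instance is the regular simplex, familiar from Jung's theorem. The function $\psi$ below is the $K$-functional of Montgomery-Smith [17]. The chaining and partitioning arguments are Talagrand's [18], with trees used as in [19, 20]; see [21] for a Bayesian view. We include their proofs because our tail function is bounded. Second-moment bounds for a hidden path appear in [22]. What we add is the conversion of such a tree into a hard learning problem.

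## 3 Wasserstein Robust Federated Learning

### 3.1 Expected and Empirical Risk

Let $\mathcal Z\subset\mathbb R^p$ be closed and convex, with the Euclidean norm. The cost in [1] has this form after the label is rescaled. All distributions have finite second moments, and $Pq$ denotes $\mathbf E_{Z\sim P}\,q(Z)$.

Client $i$ holds $n_i\ge1$ samples from $P_i$, with empirical distribution $\widehat P_i$. All samples are independent. For fixed weights $\lambda_i\ge0$ summing to one, put
$$P=\sum_i\lambda_iP_i,\qquad \widehat P=\sum_i\lambda_i\widehat P_i.$$

The model $\theta\in\Theta$ has loss $f_\theta:\mathcal Z\to\mathbb R$. A *randomized model* is a distribution $\nu$ on $\Theta$, with loss $f_\nu=\int f_\theta\,d\nu(\theta)$. We call the loss *convex* if $\Theta\subset\mathbb R^d$ is convex and $\theta\mapsto f_\theta(z)$ is convex for each $z$.

### 3.2 Wasserstein Robust Excess Risk

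The quantity bounded in (1) is
$$
\mathscr R_\rho(\nu)=\sup_{Q:\,W_2(P,Q)\le\rho}\mathscr E(Q,\nu),\qquad \mathscr E(Q,\nu)=Qf_\nu-\inf_\theta Qf_\theta,
$$
where $\rho>0$. For a function $q$ and $\gamma>0$, define
$$
q^\gamma(z)=\sup_{y\in\mathcal Z}\{q(y)-\gamma\|y-z\|^2\}.
$$
The map $q\mapsto q^\gamma$ is monotone and does not increase sup-norm distances. WAFL returns an $\varepsilon$-minimizer $\widehat\theta$ of $\theta\mapsto\widehat Pf_\theta^\gamma$.

### 3.3 Ensemble WAFL: Algorithm Design and Convergence Analysis

Call $g$ *$a$-semiconcave* if $g-a\|\cdot\|^2$ is concave. The following assumptions hold throughout.

**Assumption 3.1.** Each $f_\theta$ is $L$-Lipschitz on $\mathcal Z$, with $L>0$.

**Assumption 3.2.** $(\Theta,D)$ is a totally bounded metric space of diameter $\Delta>0$, and $\|f_\theta-f_{\theta'}\|_\infty\le D(\theta,\theta')$.

**Assumption 3.3.** Each $f_\theta$ is $b$-semiconcave, where $b=\beta/2\in(0,\infty]$. The value $\beta=\infty$ imposes no condition.

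The hypotheses of (1) imply these. In the notation of [1], take $L=L_z$, $\beta=L_{zz}$ and $D=\min\{L_\theta\|\theta-\theta'\|,2M\}$.

Define the Huber function
$$
\omega_{A,\gamma}(r)=\min_{0\le s\le r}\{\gamma s^2+A(r-s)\}=\begin{cases}\gamma r^2,& r\le A/(2\gamma),\\ Ar-A^2/(4\gamma),& r\ge A/(2\gamma).\end{cases}
$$
Put $H=\omega_{L,b}$, and let
$$
G(\rho)=\min_{\kappa>0}\Big\{\Big(\kappa+\frac{\kappa b}{\kappa+b}\Big)\rho^2+\frac{L^2}{4\kappa}\Big\}. \tag{2}
$$
For $b=\infty$ we read these as limits, so $H(r)=Lr$ and $G(\rho)=\sqrt2L\rho$.

With $\tau=b/(\kappa+b)$, a minimizer in (2) satisfies
$$
L^2=4\kappa^2\rho^2(1+\tau^2),\qquad\text{and hence}\qquad \frac{L}{2\sqrt2\,\rho}\le\kappa\le\frac L{2\rho}. \tag{3}
$$
For finite $b$ we have $b-b^2/\kappa\le\kappa\tau\le\min\{b,\kappa\}$. Therefore
$$
L\rho+b\rho^2-\frac{2\sqrt2\,b^2\rho^3}{L}\le G(\rho)\le\min\{L\rho+b\rho^2,\ \sqrt2L\rho\}. \tag{4}
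$$

Our algorithm takes $\mathcal Z=\mathbb R^p$. It trains $k$ models against a common adversary, using the Moreau envelope of the loss,
$$
\tilde f_\theta(x)=\inf_y\{f_\theta(y)+\kappa\|x-y\|^2\}.
$$

**Algorithm 1 (Ensemble WAFL).** Let $\kappa$ minimize (2) and put $\gamma=\kappa+\kappa\tau$. Start from any $\theta_1,\dots,\theta_k$.

1. Set $g=\frac1k\sum_l\tilde f_{\theta_l}$. Each client moves each of its original samples $z$ to $\zeta(z)=\arg\max_y\{g(y)-\gamma\|y-z\|^2\}$. Let $\widehat Q$ be the image of $\widehat P$ under $\zeta$.
2. The clients compute an $\varepsilon$-minimizer $\theta'$ of $\theta\mapsto\widehat Q\tilde f_\theta$.
3. If $\widehat Q(g-\tilde f_{\theta'})>2L^2/(k\kappa)$, replace the member with the largest $\widehat Q\tilde f_{\theta_l}$ by $\theta'$ and return to step 1. Otherwise output $\widehat\nu=\frac1k\sum_l\delta_{\theta_l}$.

Step 1 is local, and step 2 is an ordinary federated ERM problem. As in (1), we treat the optimization subproblems as oracles.

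**Theorem 3.4 (Convergence).** Algorithm 1 stops after at most $k^2\Delta/(2L\rho)$ replacements. At that point,
$$\widehat Q(g-\tilde f_\theta)\le 6L\rho/k+\varepsilon\qquad\text{for all }\theta\in\Theta.$$

## 4 Robust Generalization Bounds

Below, $C,c>0$ are absolute constants and $B(\theta,r)$ is a closed ball for $D$.

**Definition 4.1.** For $t\in[0,\infty]$, let
$$
\psi(t)=\max\Big\{\sum_i\lambda_i\sigma_i:\ \sigma\in[0,1]^m,\ \sum_in_i\sigma_i^2\le t\Big\}.
$$
For $\delta\in(0,1/2]$, let
$$
\Gamma=\inf_\mu\sup_{\theta\in\Theta}\int_0^\Delta\psi\Big(\log\frac1{\mu(B(\theta,r))}\Big)dr,\qquad S_\delta=\Gamma+\Delta\,\psi\big(\log(1/\delta)\big),
$$
where $\mu$ ranges over probability measures on $\Theta$.

Informally, $\psi(t)$ is the largest bias in the mixture that the samples can conceal within an information budget $t$.

**Lemma 4.2.** If $q$ is $A$-Lipschitz and $W_2(P,Q)\le\rho$, then
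$$Qq\le Pq^\gamma+\omega_{A,\gamma}(\rho)\le Pq^\gamma+\gamma\rho^2.$$

**Remark 4.3.** The proof of (1) transports the learner's loss and the comparator's loss separately, and pays $L\rho$ for each. In parts (b) and (c) below we apply Lemma 4.2 once, to their difference.

**Theorem 4.4 (Robust generalization bounds).** Each bound below holds with probability at least $1-\delta$.

**(a)** For any loss and any $\gamma\ge L/(2\rho)$, WAFL satisfies
$$\mathscr R_\rho(\widehat\theta)\le2L\rho+\varepsilon+CS_\delta.$$

**(b)** For a convex loss with $\beta<\infty$, WAFL with $\gamma=b+\max\{b,L/(2\rho)\}$ satisfies
$$\mathscr R_\rho(\widehat\theta)\le L\rho+H(\rho)+\varepsilon+\sqrt{8L\rho\varepsilon}+CS_\delta.$$

**(c)** For any loss on $\mathcal Z=\mathbb R^p$, Algorithm 1 satisfies
$$\mathscr R_\rho(\widehat\nu)\le G(\rho)+6L\rho/k+\varepsilon+C\sqrt k\,S_\delta.$$
If the loss is convex, the single model $\bar\theta=\frac1k\sum_l\theta_l$ satisfies
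$$\mathscr R_\rho(\bar\theta)\le G(\rho)+6L\rho/k+\varepsilon+CS_\delta.$$

For convex losses, taking $k\ge L\rho/S_\delta$ gives $G(\rho)+\varepsilon+CS_\delta$. For general losses, $k=\lceil(L\rho/S_\delta)^{2/3}\rceil$ gives
$$
\mathscr R_\rho(\widehat\nu)\le G(\rho)+\varepsilon+CS_\delta+C(L\rho)^{1/3}S_\delta^{2/3}. \tag{5}
$$

A loss on any subset $\mathcal Z\subset\mathbb R^p$ extends to $\mathbb R^p$ by $z\mapsto\inf_{y\in\mathcal Z}\{f_\theta(y)+L\|z-y\|\}$. This extension preserves Assumptions 3.1 and 3.2. So (5), with $\sqrt2L\rho$ in place of $G(\rho)$, is available whenever (1) is.

The next two theorems show that the shift terms and $S_\delta$ are optimal.

**Theorem 4.5 (Exactness of the shift terms).** Fix $L,\beta,\rho$. There are instances, independent of the weights and sample sizes, with the following properties.

**(a)** There is a two-model class in which both models have $\mathscr R_\rho=2L\rho$. For each $\eta\in(0,\rho)$, there is a convex instance in which the unique ERM solution has $\mathscr R_\rho\ge2L(\rho-\eta)$.

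**(b)** There is a convex instance in which, for every $\gamma$, an exact WAFL minimizer has $\mathscr R_\rho\ge L\rho+H(\rho)$.

**(c)** For each $p\ge2$, there is a convex instance on $\mathbb R^p$ in which every randomized model has $\mathscr R_\rho\ge(1-1/p)\,G(\rho)$.

By (4), WAFL is therefore minimax optimal to second order in $\rho$ for smooth convex losses.

**Theorem 4.6 (Optimality of the sampling term).** Fix any $(\Theta,D)$, weights, sample sizes, $L$, $\beta$ and $\delta\le1/20$. There is a loss on some $\mathbb R^p$, satisfying Assumptions 3.1–3.3, with the following property. For every learner, with output a randomized model $\nu$, there are $P_1,\dots,P_m$ such that
$$\mathbf P\big[\mathscr E(P,\nu)\ge cS_\delta\big]\ge\delta.$$
If $D=\min\{L_\theta\|\theta-\theta'\|,2M\}$, this loss also satisfies the boundedness and smoothness hypotheses of (1).

Since $\mathscr R_\rho(\nu)\ge\mathscr E(P,\nu)$, this lower bound applies at every radius. Finally, we make $S_\delta$ explicit.

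**Corollary 4.7.** In the setting of (1),
$$
S_\delta\le C\Big(\mathscr C(\Theta)+M\sqrt{\log(1/\delta)}\Big)\Big(\sum_i\lambda_i^2/n_i\Big)^{1/2}.
$$
If $\Theta\subset\mathbb R^d$ is a ball of radius $R$ and $D=L_\theta\|\theta-\theta'\|$, then $S_\delta$ is within absolute constant factors of $L_\theta R\,\psi(d+\log(1/\delta))$.

Thus $S_\delta$ never exceeds a constant times the sampling term of (1). For $m$ clients of equal size and weight, it is smaller by a factor of order at least $\sqrt m$.

## 5 Choosing $\lambda$: Applications

**Clients with few samples.** By Cauchy–Schwarz, every $I\subset[m]$ gives
$$
\psi(t)\le\sum_{i\in I}\lambda_i+\Big(t\sum_{i\notin I}\lambda_i^2/n_i\Big)^{1/2}. \tag{6}
$$
So a small client costs at most its weight, however complex the model is. For example, take $\lambda_i=1/m$, $n_1=1$, $n_i=m^3$ for $i\ge2$, and $d=m^2$. Then $(d\sum_i\lambda_i^2/n_i)^{1/2}\ge1$, so bounds at that scale are vacuous. In contrast, $\psi(d)\le2/m$.

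**Multi-source domain adaptation.** Suppose that bounds $W_2(P_i,Q)\le\rho_i$ are known for a target $Q$. Mixing couplings gives $W_2(P,Q)\le\rho_\lambda:=(\sum_i\lambda_i\rho_i^2)^{1/2}$. For a convex loss with $\Theta$ a ball and $k$ large, Theorem 4.4(c) yields
$$
\mathscr E(Q,\bar\theta)\le G(\rho_\lambda)+\varepsilon+CL_\theta R\,\psi\big(d+\log(1/\delta)\big).
$$
One can minimize this over $\lambda$ before seeing the data. It accounts for both distance and sample size, whereas the linear program of [1, Section 5] is solved by putting all weight on the nearest client.

## 6 Conclusion

Robust training reduces the worst-case excess risk under a Wasserstein shift, and $G(\rho)$ is the exact dimension-free limit of that reduction. The optimal sampling term is $S_\delta$.

Our lower bounds treat these two terms on separate instances, and two questions remain. We do not know whether the mixed term in (5) is necessary. Also, Theorem 4.6 uses nonconvex losses, so it does not rule out smaller sampling terms for convex ones.

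# Appendix

## A Proof of Theorem 3.4

**Lemma A.1.** Let $g$ be Lipschitz and $a$-semiconcave on $\mathcal Z$, and let $\gamma=a+\kappa$ with $\kappa>0$. The supremum defining $g^\gamma(z)$ has a unique maximizer $\zeta=\zeta(z)$. For all $y\in\mathcal Z$,
$$
g(y)-\gamma\|y-z\|^2\le g^\gamma(z)-\kappa\|y-\zeta\|^2\le g(\zeta)-\kappa\|y-\zeta\|^2. \tag{7}
$$
Moreover, for every $A$-Lipschitz $q$,
$$
(g+q)^\gamma(z)\le g^\gamma(z)+q(\zeta)+A^2/(4\kappa). \tag{8}
$$

*Proof.* The left side of (7) is continuous and $2\kappa$-strongly concave in $y$ on a closed convex set. This gives the unique maximizer and (7). For (8), add $q(y)\le q(\zeta)+A\|y-\zeta\|$ to the first inequality of (7), and use $Ar-\kappa r^2\le A^2/(4\kappa)$. ∎

**Lemma A.2.** On $\mathbb R^p$, the envelope $\tilde f_\theta$ is $L$-Lipschitz and $\kappa\tau$-semiconcave. It satisfies $f_\theta\le\tilde f_\theta+L^2/(4\kappa)$ and $\|\tilde f_\theta-\tilde f_{\theta'}\|_\infty\le\Delta$.

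*Proof.* The formula $\tilde f_\theta(x)=\inf_w\{f_\theta(x+w)+\kappa\|w\|^2\}$ gives the Lipschitz property and both inequalities. Substituting $y=(1-\tau)x+w$ instead gives
$$
\tilde f_\theta(x)=\inf_w\big\{f_\theta((1-\tau)x+w)+\kappa\|\tau x-w\|^2\big\}.
$$
Each function in braces is semiconcave in $x$ with constant $b(1-\tau)^2+\kappa\tau^2=\kappa\tau$. If $b=\infty$, then $\tau=1$ and the first summand is constant in $x$, so the same holds. An infimum preserves this property. ∎

*Proof of Theorem 3.4.* By Lemma A.2, Lemma A.1 applies to the function $g$ of the algorithm. A replacement adds $q=(\tilde f_{\theta'}-\tilde f_{\theta_l})/k$ to $g$, and $q$ is $(2L/k)$-Lipschitz. Since $\widehat Q\tilde f_{\theta_l}\ge\widehat Qg$, we have $\widehat Qq<-2L^2/(k^2\kappa)$.

By (8), the potential $\widehat Pg^\gamma$ then falls by at least $L^2/(k^2\kappa)$. This is at least $2L\rho/k^2$ by (3). Any two values of the potential differ by at most $\Delta$, which bounds the number of replacements.

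At termination, $\widehat Q(g-\tilde f_\theta)\le2L^2/(k\kappa)+\varepsilon$ for all $\theta$. By (3), $2L^2/\kappa\le4\sqrt2L\rho\le6L\rho$. ∎

## B Proof of Lemma 4.2

Let $\|z-z'\|=r$, and let $y$ be the point of the segment $[z,z']$ at distance $s$ from $z$. Then
$$q(z')\le q(y)+A(r-s)\le q^\gamma(z)+\gamma s^2+A(r-s).$$
Hence $q(z')\le q^\gamma(z)+\omega_{A,\gamma}(r)$. The function $t\mapsto\omega_{A,\gamma}(\sqrt t)$ is increasing and concave. Integrate against an optimal coupling of $P$ and $Q$, and apply Jensen's inequality. ∎

## C Proof of Theorem 4.4

### C.1 Uniform convergence

The function $\psi$ is continuous, nondecreasing and concave, with $\psi(0)=0$ and $\psi\le1$. It is therefore subadditive. Rescaling $\sigma$ shows that $\psi(st)\le\sqrt s\,\psi(t)$ for $s\ge1$. We write $e_\mu(\theta,r)=\log(1/\mu(B(\theta,r)))$.

**Lemma C.1.** If $|q|\le K$ and $t>0$, then $\mathbf P[|(P-\widehat P)q|>2K\psi(t)]\le2e^{-t}$.

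*Proof.* Discard clients of weight zero. If $t\ge\sum_in_i$, then $\psi(t)=1$ and the event is empty.

Otherwise choose $\alpha>0$ so that $\sigma_i=\min\{1,\alpha\lambda_i/n_i\}$ satisfies $\sum_in_i\sigma_i^2=t$. Put $w_i=n_i\sigma_i/\alpha$. Then $w_i\le\lambda_i$, with equality unless $\sigma_i=1$. Also $(t\sum_iw_i^2/n_i)^{1/2}=t/\alpha=\sum_iw_i\sigma_i$. Hence
$$
\sum_i(\lambda_i-w_i)+\Big(t\sum_iw_i^2/n_i\Big)^{1/2}=\sum_i\lambda_i\sigma_i\le\psi(t).
$$

The sum $\sum_i(\lambda_i-w_i)(P_i-\widehat P_i)q$ is at most $2K\sum_i(\lambda_i-w_i)$ in absolute value. By Hoeffding's inequality, $|\sum_iw_i(P_i-\widehat P_i)q|\le K(2t\sum_iw_i^2/n_i)^{1/2}$ with probability at least $1-2e^{-t}$. Add the two bounds. ∎

**Lemma C.2.** Let $(T,D)$ be totally bounded, and suppose $\|q_s-q_t\|_\infty\le D(s,t)$ for all $s,t\in T$. With probability at least $1-\delta$,
$$\sup_{s,t}|(P-\widehat P)(q_s-q_t)|\le CS_\delta(T),$$
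where $S_\delta(T)$ is the quantity of Definition 4.1 for $T$.

*Proof.* Fix $\mu$. Put $r_j=2^{-j}\operatorname{diam}T$ and $p_j(t)=\mu(B(t,r_j))$.

Build a finite set $T_j$ greedily. Among the remaining points, select one whose $p_j$ is at least half the supremum, and remove the ball of radius $2r_j$ around it. Let $\pi_jt$ be the selected point that removes $t$. Then $D(t,\pi_jt)\le2r_j$ and $p_j(\pi_jt)\ge p_j(t)/2$. The balls of radius $r_j$ around $T_j$ are disjoint, so $\sum_{t\in T_j}p_j(t)\le1$. The set $T_0$ is a single point.

For each $j\ge0$ and $(s,s')\in T_j\times T_{j+1}$, apply Lemma C.1 to $q_s-q_{s'}$ at level
$$\log\frac{2^{j+2}}{\delta\,p_j(s)\,p_{j+1}(s')}.$$
The failure probabilities sum to at most $\delta$. Outside the failure events, telescope along $(\pi_jt)_j$. Since $D(\pi_jt,\pi_{j+1}t)\le3r_j$ and $\delta\le1/2$, we get
$$
|(P-\widehat P)(q_t-q_{\pi_0t})|\le6\sum_{j\ge0}r_j\Big[\psi(e_\mu(t,r_j))+\psi(e_\mu(t,r_{j+1}))+(j+5)\psi(\log\tfrac1\delta)\Big].
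$$
By monotonicity, $\sum_jr_j\psi(e_\mu(t,r_j))\le2\int_0^{r_0}\psi(e_\mu(t,r))\,dr$. Choose $\mu$ nearly optimal. ∎

**Lemma C.3.** Fix $k\ge1$ and $\gamma>0$. With probability at least $1-\delta$, for all $\theta_0,\dots,\theta_k\in\Theta$,
$$
(P-\widehat P)\Big(\frac1k\sum_{l=1}^kf_{\theta_l}-f_{\theta_0}\Big)^\gamma\le C\sqrt k\,S_\delta.
$$

*Proof.* Give $T=\Theta^{k+1}$ the metric $D(\theta_0,\theta_0')+\frac1k\sum_{l\ge1}D(\theta_l,\theta_l')$, which has diameter $2\Delta$. The displayed functions satisfy the hypothesis of Lemma C.2, and they vanish when all coordinates agree. So it suffices to show $\Gamma(T)\le2\sqrt{k+1}\,\Gamma$.

Fix $\mu$ on $\Theta$, and let $r_\theta(t)=\min\{r\ge0:e_\mu(\theta,r)\le t\}$. Define $r_{\boldsymbol\theta}$ in the same way on $T$, using $\mu^{\otimes(k+1)}$. Taking products of balls gives
$$
r_{\boldsymbol\theta}((k+1)t)\le r_{\theta_0}(t)+\frac1k\sum_{l\ge1}r_{\theta_l}(t).
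$$
Integrate this against $d\varphi(t)$, where $\varphi(t)=\psi((k+1)t)$. By Fubini's theorem, $\int r_\theta\,d\varphi=\int\varphi(e_\mu(\theta,r))\,dr$. Likewise, the left side becomes $\int\psi(e_{\mu^{\otimes(k+1)}}(\boldsymbol\theta,r))\,dr$. Since $\varphi\le\sqrt{k+1}\,\psi$, the claim follows. ∎

### C.2 The three bounds

In each part, $\theta\in\Theta$ and $Q$ with $W_2(P,Q)\le\rho$ are arbitrary.

**Part (a).** Apply Lemma C.2 to the family $(f_\theta^\gamma)$. It gives $Pf_{\widehat\theta}^\gamma\le Pf_\theta^\gamma+\varepsilon+CS_\delta$. Since $\rho\ge L/(2\gamma)$, Lemma 4.2 gives
$$Qf_{\widehat\theta}\le Pf_{\widehat\theta}^\gamma+L\rho-L^2/(4\gamma).$$
By the Lipschitz property,
$$Pf_\theta^\gamma\le Pf_\theta+L^2/(4\gamma)\le Qf_\theta+L\rho+L^2/(4\gamma).$$
Combine the three inequalities.

**Part (b).** Put $\kappa=\max\{b,L/(2\rho)\}$ and $g=f_{\widehat\theta}$. Let $\zeta$ be as in Lemma A.1 with $a=b$, and let $\widehat Q$ be the image of $\widehat P$ under $\zeta$.

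For $t\in(0,1]$, convexity gives $f_{\widehat\theta+t(\theta-\widehat\theta)}\le g+t(f_\theta-g)$. By $\varepsilon$-optimality and (8),
$$-\varepsilon\le t\,\widehat Q(f_\theta-g)+t^2L^2/\kappa.$$
Take $t=\min\{1,\sqrt{\varepsilon\kappa}/L\}$, or let $t\downarrow0$ if $\varepsilon=0$. This yields
$$\widehat Q(g-f_\theta)\le\varepsilon+2L\sqrt{\varepsilon/\kappa}\le\varepsilon':=\varepsilon+\sqrt{8L\rho\varepsilon}.$$

Next apply (8) with $q=-f_\theta$, and use $g^\gamma(z)\le g(\zeta(z))$. We obtain
$$\widehat P(g-f_\theta)^\gamma\le\widehat Q(g-f_\theta)+L^2/(4\kappa)\le\varepsilon'+L^2/(4\kappa).$$
Lemma C.3 with $k=1$ and Lemma 4.2 with $A=2L$ now give
$$Q(g-f_\theta)\le\omega_{2L,\gamma}(\rho)+L^2/(4\kappa)+\varepsilon'+CS_\delta.$$

If $\beta\rho\le L$, then $\kappa=L/(2\rho)$, and the first two terms are at most $(b+\kappa)\rho^2+L^2/(4\kappa)=L\rho+b\rho^2$. Otherwise $\kappa=b$ and $\gamma=2b$, and they equal $2L\rho-L^2/(4b)$. In both cases the value is $L\rho+H(\rho)$.

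**Part (c).** Let $g$, $\zeta=\zeta(z)$ and $\widehat Q$ be the final objects of Algorithm 1. Lemma A.2, inequality (7) and the definition of $\tilde f_\theta$ give, for all $y$,
$$
\begin{aligned}
f_{\widehat\nu}(y)-g(y)&\le L^2/(4\kappa),\\
g(y)-\gamma\|y-z\|^2&\le g(\zeta)-\kappa\|y-\zeta\|^2,\\
-f_\theta(y)&\le-\tilde f_\theta(\zeta)+\kappa\|y-\zeta\|^2.
\end{aligned}
$$
Add these, take the supremum over $y$, and average over $z\sim\widehat P$. With Theorem 3.4,
$$
\widehat P(f_{\widehat\nu}-f_\theta)^\gamma\le\frac{L^2}{4\kappa}+\widehat Q(g-\tilde f_\theta)\le\frac{L^2}{4\kappa}+\frac{6L\rho}k+\varepsilon. \tag{9}
$$
Since $\gamma\rho^2+L^2/(4\kappa)=G(\rho)$, Lemmas C.3 and 4.2 give the first bound.

For a convex loss, $f_{\bar\theta}\le f_{\widehat\nu}$, so (9) also holds with $f_{\bar\theta}$. Lemma C.3 is then needed only for pairs of models, and the factor $\sqrt k$ disappears. ∎

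## D Proof of Theorem 4.5

In each instance, all clients have the same point mass as their distribution. So $\widehat P=P$ for all sample sizes.

**(a)** Take $\mathcal Z=[-\rho,\rho]$ and $f_\theta(z)=L\theta z$. For $\Theta=\{-1,1\}$ and $P=\delta_0$, the target $\delta_{\theta\rho}$ gives the model $\theta$ excess risk $2L\rho$.

For $\Theta=[-1,1]$ and $P=\delta_\eta$, ERM returns $-1$. Its excess risk on $\delta_{\eta-\rho}$ is $2L(\rho-\eta)$.

**(b)** Take $\mathcal Z=[-\rho,\rho]$, $\Theta=[0,1]$, $P=\delta_0$ and $f_\theta(z)=(1-\theta)H(|z|)-\theta Lz$. Since $H(r)\le Lr$, we have $f_\theta(-|z|)\ge f_0(z)$. Hence $f_\theta^\gamma(0)\ge f_0^\gamma(0)$, so $0$ is a minimizer for every $\gamma$. On $\delta_\rho$ its excess risk is $H(\rho)+L\rho$.

**(c)** Let $\kappa,\tau$ be as in (3), and put $R=\rho/\tau$. Let $\Theta$ be the probability simplex in $\mathbb R^p$, let $P=\delta_0$, and set
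$$f_\theta(z)=\sum_{j=1}^p\theta_jH(\|z-Re_j\|).$$
This loss is $L$-Lipschitz and $\beta$-smooth in $z$. Assumption 3.2 holds with $D=LR\|\theta-\theta'\|_1$.

The loss is linear in $\theta$, so a randomized model has the same loss as its mean $\theta$. Choose $j$ with $\theta_j\le1/p$. On the target $\delta_{\rho e_j}$, comparison with the model $e_j$ gives excess risk at least
$$(1-1/p)\big[H(\sqrt{R^2+\rho^2})-H(R-\rho)\big].$$

It remains to show that the bracket equals $G(\rho)$. If $b=\infty$, then $R=\rho$ and the bracket is $\sqrt2L\rho$. Otherwise, (3) gives
$$
\sqrt{R^2+\rho^2}=\frac L{2\kappa\tau}=\frac L{2\kappa}+\frac L{2b},\qquad R-\rho=\frac{\kappa\rho}b\le\frac L{2b}.
$$
Using (3) again, with $\kappa\tau/b=1-\tau$, the bracket equals
$$
\frac{L^2}{2\kappa}+\frac{L^2/4-\kappa^2\rho^2}{b}
=\frac{L^2}{2\kappa}+\kappa\rho^2\tau(1-\tau)
=\frac{L^2}{4\kappa}+\kappa\rho^2(1+\tau)=G(\rho).\qquad∎
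$$

## E Proof of Theorem 4.6

Steps 1–4 construct a loss that forces excess risk $c\Gamma$ with probability $1/20$. Step 5 constructs one that forces $c\Delta\psi(\log(1/\delta))$ with probability $\delta$. The theorem follows by using the loss for the larger term.

**Step 1: a separated tree.** Put $r_j=16^{-j}\Delta$, and choose $J\ge2$ with $r_J\le\Delta\psi(\log2)$. Set $V_j=0$ for $j\ge J$. For $j<J$, define
$$
V_j(\theta)=\max_Y\Big\{r_j\psi(\log|Y|)+\min_{y\in Y}V_{j+2}(y)\Big\}.
$$
Here $Y$ ranges over nonempty subsets of $B(\theta,r_j)$ with pairwise distances greater than $r_{j+1}/2$. By total boundedness, the expression in braces takes finitely many values, so all maxima here and below exist.

Let $V$ be the largest value of $V_0$ or $V_1$. A two-point set $Y$ shows that $V\ge\Delta\psi(\log2)$. We claim that
$$\Gamma\le7V. \tag{10}$$

Build nested finite partitions, starting from $\{\Theta\}$, whose level-$j$ cells have diameter at most $r_j$. To split a level-$j$ cell, choose $y_1$ maximizing $V_{j+2}$ on it and remove its intersection with $B(y_1,r_{j+1}/2)$. Choose $y_2$ in the same way from the remainder, and continue.

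Suppose $\theta$ lies in piece number $i=i_j(\theta)$. Then $\{y_1,\dots,y_i\}$ is admissible for $V_j(\theta)$, and $V_{j+2}(y_l)\ge V_{j+2}(\theta)$ for $l\le i$. So $V_j(\theta)\ge r_j\psi(\log i)+V_{j+2}(\theta)$. Summing over $j$ gives
$$\sum_{j<J}r_j\psi(\log i_j(\theta))\le2V.$$

Since $\sum_i1/(2i^2)<1$, there is a probability measure $\mu$ that gives every $i$-th piece at least a fraction $1/(2i^2)$ of its parent's mass. For $j<J$ and $r\ge r_{j+1}$, it satisfies $e_\mu(\theta,r)\le\sum_{l\le j}(\log2+2\log i_l(\theta))$. By subadditivity and $\psi\le1$,
$$
\int_0^\Delta\psi(e_\mu(\theta,r))\,dr\le r_J+\frac{16}{15}\sum_{l<J}r_l\big[\psi(\log2)+2\psi(\log i_l(\theta))\big]\le7V.
$$
This proves (10).

Now unfold the maximizing sets $Y$, starting from a point and a level that attain $V$. We obtain a finite rooted tree. A node $v$ has a location $\theta_v$ and a level $j(v)$. If $j(v)<J$, it has $N_v$ children of level $j(v)+2$. Put $w_v=r_{j(v)}\psi(\log N_v)$. Along every root-to-leaf path, the $w_v$ of the internal nodes sum to at least $V$.

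**Step 2: the loss.** Fix a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le16$, equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. For a node $y$ with parent $v$, put
$$
s_y=r_{j(v)+1},\qquad U_y=B(\theta_y,s_y/4),\qquad u_y(\theta)=\frac{s_y}{16}\,\chi\Big(\frac{D(\theta,\theta_y)}{s_y}\Big).
$$
Each $u_y$ is $1$-Lipschitz and vanishes outside $U_y$. Siblings have disjoint sets $U_y$. If $y'$ is a child of $y$, then $D(\theta_y,\theta_{y'})\le s_y/16$ and $s_{y'}=s_y/256$. Therefore
$$U_{y'}\subset B(\theta_y,s_y/12)\subset U_y. \tag{11}$$
In particular, for each $\theta$, the nodes with $\theta\in U_y$ lie on one path.

We claim that $\sum_y(u_y(\theta)-u_y(\theta'))_+\le2D(\theta,\theta')$. Let $y$ be the contributing node nearest the root. It contributes at most $D(\theta,\theta')$. If another node contributes, then $D(\theta,\theta_y)\le s_y/12$ by (11). Also $D(\theta',\theta_y)>s_y/8$, because $u_y(\theta')$ is not maximal. Hence $D(\theta,\theta')\ge s_y/24$, while the other nodes contribute at most $s_y/(16\cdot255)$ in total. This proves the claim. By symmetry, $\sum_y|u_y(\theta)-u_y(\theta')|\le4D(\theta,\theta')$.

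Give $z$ one coordinate for each non-root node, and define
$$f_\theta(z)=-\frac14\sum_y\sin(\eta z_y)\,u_y(\theta).$$
Assumption 3.2 holds by the last inequality. Assumptions 3.1 and 3.3 hold for small $\eta>0$. For the truncated Euclidean metric, the truncation does not affect $u_y$. In that case $f$ is smooth in $(z,\theta)$, its derivatives are bounded, and $|f|\le\Delta/4\le M$.

**Step 3: a hidden path.** Draw a root-to-leaf path $\pi$ by choosing each child uniformly. For each internal node $v$, let $\sigma^v$ attain $\psi(\log N_v)$.

Given $\pi$, a sample of client $i$ has independent coordinates $z_y=\arcsin(\xi_y)/\eta$, with $\xi_y\in\{-1,1\}$. If $y\in\pi$ has parent $v$, then $\mathbf E\,\xi_y=\sigma_i^v/2$. All other signs are unbiased. Write $v^+$ for the successor of $v$ on $\pi$. Summing over the internal nodes of $\pi$,
$$Pf_\theta=-\frac18\sum_{v\in\pi}\psi(\log N_v)\,u_{v^+}(\theta).$$
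By (11), every $u_{v^+}$ takes its maximum $r_{j(v)}/256$ at the location of the leaf of $\pi$. Hence
$$\mathscr E(P,\nu)\ge2^{-11}\sum_{v\in\pi}w_v\,\big(1-\nu(U_{v^+})\big). \tag{12}$$

**Step 4: the path cannot be found.** Treat the learner's internal randomness as part of the data. Condition on $v\in\pi$, where $N=N_v\ge2$.

Let $\mathbf P_0$ be the law of the data in which all signs strictly below $v$ are unbiased and the others keep their conditional law. For a child $y$ of $v$, let $\Lambda_y$ be the density, with respect to $\mathbf P_0$, of the data given $y\in\pi$.

To compute $\mathbf E_0\Lambda_y^2$, take two independent paths through $y$. A node on only one of them contributes a factor $1$. A shared node below $v$, with parent $v'$, contributes
$$\prod_i\big(1+(\sigma_i^{v'})^2/4\big)^{n_i}\le N_{v'}^{1/4}.$$

Let $K_y$ be the expected product of these upper bounds over the shared nodes strictly below $y$. We show $K_y\le4/3$ by induction. At a leaf, $K_y=1$. At an internal node, the paths choose the same child with probability $1/N_y$. Since $N_y^{1/4}\le(N_y+3)/4$,
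$$K_y\le1-\frac1{N_y}+\frac43\cdot\frac{N_y^{1/4}}{N_y}\le\frac43.$$
Thus $\mathbf E_0\Lambda_y^2\le\frac43N^{1/4}$.

The sets $U_y$ of the children of $v$ are disjoint, so $\sum_y\nu(U_y)^2\le1$. By Cauchy–Schwarz,
$$
\mathbf E[\nu(U_{v^+})\mid v\in\pi]=\frac1N\sum_y\mathbf E_0[\Lambda_y\nu(U_y)]\le\Big(\frac43N^{-3/4}\Big)^{1/2}<\frac9{10}. \tag{13}
$$

Let $W_v$ be the sum of the weights $w$ over the strict ancestors of $v$. Put $a_v=\min\{W_v+w_v,V\}-\min\{W_v,V\}$. Then $0\le a_v\le w_v$, and the $a_v$ sum to exactly $V$ along every path. Also $a_v=0$ when $N_v=1$.

The variable
$$X=\frac1V\sum_{v\in\pi}a_v\big(1-\nu(U_{v^+})\big)$$
lies in $[0,1]$, and $\mathbf EX\ge1/10$ by (13). Hence $\mathbf P[X\ge1/20]\ge1/20$, and the same holds for some fixed path. For that path, (10) and (12) give $\mathscr E(P,\nu)\ge c\Gamma$ with probability at least $1/20$.

**Step 5: the confidence term.** Let $t=\log(1/\delta)$, and let $\sigma$ attain $\psi(t)$. Choose $\theta_0,\theta_1$ at distance at least $\Delta/4$. The function $u(\theta)=\frac\Delta{16}\chi(D(\theta,\theta_0)/\Delta)$ takes both the values $\Delta/16$ and $0$. Set $f_\theta(z)=\sin(\eta z)u(\theta)$ on $\mathbb R$. This loss is admissible for small $\eta$, as in Step 2.

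Consider two hypotheses, under which client $i$ draws signs of mean $+\sigma_i/4$ or $-\sigma_i/4$. For every $\nu$, the two excess risks sum to $\Delta\psi(t)/64$.

For $0\le x\le1/4$, signs of means $x$ and $-x$ have Kullback–Leibler divergence $x\log\frac{1+x}{1-x}\le3x^2$. So the two laws $\mathbf P_\pm$ of the data have divergence at most $3t/16\le t/5$. The Bretagnolle–Huber inequality [23, Lemma 2.6] states that, for every event $A$,
$$\mathbf P_+(A)+\mathbf P_-(A^c)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbf P_+\|\mathbf P_-)\big).$$

Let $A$ be the event that the learner's output has excess risk at least $\Delta\psi(t)/128$ under the first hypothesis. On $A^c$, it has at least that excess risk under the second. So under one of the hypotheses, the excess risk is at least $\Delta\psi(t)/128$ with probability at least $\delta^{1/5}/4\ge\delta$. ∎

## F Proof of Corollary 4.7

Let $\mathcal N(r)$ be the covering number of $(\Theta,D)$, and put $r_j=2^{-j}\Delta$. Let $\mu=\sum_{j\ge1}2^{-j}\mu_j$, where $\mu_j$ is uniform on a minimal $r_j$-net. For $r\ge r_j$, we have $e_\mu(\theta,r)\le\log\mathcal N(r_j)+j\log2$. Since $\mathcal N(r)\ge2$ for $r<\Delta/2$,
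$$
\Gamma\le\sum_{j\ge1}r_j\big[\psi(\log\mathcal N(r_j))+j\,\psi(\log2)\big]\le C\int_0^\Delta\psi(\log\mathcal N(r))\,dr.
$$
The first claim follows from (6) with $I=\varnothing$, together with $\mathcal N(r)\le\mathcal N(\Theta,\|\cdot\|,r/L_\theta)$ and $\Delta\le2M$.

For a ball, $\Delta=2L_\theta R$ and $\mathcal N(r)\le(3\Delta/r)^d$. The integrand is then at most $\sqrt{\log(3\Delta/r)}\,\psi(d)$, so $\Gamma\le C\Delta\psi(d)$.

Conversely, a volume argument gives $2^d$ points at pairwise $D$-distances greater than $\Delta/4$. The balls of radius $\Delta/8$ around them are disjoint, so any $\mu$ gives one of them mass at most $2^{-d}$. Thus $\Gamma\ge\frac\Delta8\psi(d\log2)\ge c\Delta\psi(d)$. Monotonicity and subadditivity of $\psi$ complete the proof. ∎
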